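# How Much Curvature Growth Can Local Min-Consensus Tolerate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parameter-free method local_DATOS of Chen, Kuruzov, Scutari and Gasnikov lets each agent backtrack on its own loss and then adopt the smallest stepsize in its neighborhood. Its guarantee for locally smooth losses assumes that the iterates are bounded. We show that the validity of this assumption is governed by the network diameter $\Delta\ge2$. Suppose that the smoothness constant on the ball of radius $R$ is $O(R^p)$. For every graph, every tuning and every $p>1/(\Delta-1)$, the method diverges on some $C^\infty$ strongly convex losses with a common minimizer. Conversely, it converges whenever $p$ is below an explicit multiple of $1/(\Delta-1)$. For sufficiently lazy gossip, it converges on all instances if and only if $p\le 1/(\Delta-1)$. For globally $L$-smooth losses, the worst-case overshoot is $L^{\Theta(\Delta)}$.

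## I. Introduction

We consider $m$ agents that cooperate over a connected graph to solve

$$\min_{x\in\mathbb R^d}\ \frac1m\sum_{i=1}^m f_i(x)+r(x).\tag{P}$$

Each $f_i$ is a private convex loss with locally Lipschitz gradient, and $r$ is a shared convex regularizer.

The DATOS algorithms [1] solve (P) without knowing any smoothness or network constant. The global variant takes a network-wide minimum of the agents' backtracking stepsizes. The local variant takes this minimum only over neighbors, and its guarantee [1, Thm. 2] is conditional on bounded iterates. The cases offered in [1] where this condition holds, global smoothness and a compact domain, are cases of bounded curvature.

We ask how fast the curvature may grow before the local variant fails. Let $L(R)$ be the largest Lipschitz constant of the gradients $\nabla f_i$ on $\{|x|\le R\}$. We say that the losses have *growth order $p$* if $L(R)\le C(1+R)^p$ for some $C$. For example, $|x|^{2+p}$ has growth order $p$.

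### A. Main contributions

*1. Convergence without assumed boundedness:* On a graph of diameter $\Delta$, local_DATOS converges for all growth orders below an explicit multiple of $1/(\Delta-1)$. The multiple can be bounded below in terms of the tuning alone, independently of $m$ and of the spectral gap (Theorem 1).

*2. Divergence on every non-complete graph:* For every $p>1/(\Delta-1)$, the method can diverge (Theorem 2). The critical order is therefore $\Theta(1/\Delta)$, and it is exactly $1/(\Delta-1)$ for lazy gossip. We also give an explicit divergent instance with four agents and a single scalar quartic loss (Sec. IV).

*3. Transients under global smoothness:* For $L$-smooth losses, the worst-case distance from the solution along the trajectory is $L^{\Theta(\Delta)}$ times the initial error. For lazy gossip it is $L^{\Delta-1-o(1)}$ times that error.

### B. Related works

*1. Adaptive decentralized methods:* Backtracking with min-consensus was used in [4] for smooth, strongly convex problems and in [1] for composite ones. The extended version [2], to which [1] refers for variants that ensure boundedness, allows private regularizers and summable stepsize increases. The later line-search-free method [3] again assumes bounded iterates for its neighbor-only variant [3, Thms. 3–4]. The line-searches in [5], [6] handle local smoothness with a stepsize common to all agents. We know of no earlier result that relates admissible curvature growth to the graph. Our theorems concern the algorithm of [1].

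*2. Negative results:* Persistent disagreement among adaptive stepsizes can prevent convergence [7], [8], and decentralized methods can diverge on nonconvex losses that are not globally smooth [9]. Here the losses are convex, and each stepsize reduction reaches every agent within $\Delta$ rounds.

*3. Techniques:* Our merit function, and its descent under a common stepsize, are adapted from [1], [10]. Building losses around a prescribed trajectory follows the resisting-oracle idea of [11]; see [12] for other smooth convex counterexamples.

## II. The Algorithm and Its Convergence

**Assumption 1.** Each $f_i:\mathbb R^d\to\mathbb R$ is convex with locally Lipschitz gradient, $r$ is proper, closed and convex, and (P) has a solution.

**Assumption 2.** The graph is undirected and connected, with diameter $\Delta\ge2$.

**Assumption 3.** $W=(1-c)I+c\widetilde W$, where $c\in(0,1/2)$ and $\widetilde W$ is symmetric, doubly stochastic, and positive exactly on the diagonal and the edges.

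Put $K=I-W$ and $\mu=\|K\|\le2c<1$. Bold matrices stack the agents' vectors as rows and carry the Frobenius norm. The matrix $\nabla F(\mathbf X)$ has rows $\nabla f_i(x_i)$, and the neighborhood $\mathcal N_i$ includes $i$. The Bregman divergence of $f_i$ is

$$B_i(t,x)=f_i(t)-f_i(x)-\langle\nabla f_i(x),t-x\rangle .$$

### A. The local min-consensus algorithm

Fix $\delta,\eta\in(0,1)$. Start from arbitrary $\mathbf X^0,\mathbf S^0$, from $\mathbf D^0=0$, and from a common stepsize $\alpha_{\rm in}>0$. Iteration $k\ge0$ is as follows.

**(S.1)** Compute $\mathbf z^k=W\mathbf X^k$ and $\mathbf d^k=W(\nabla F(\mathbf X^k)+\mathbf S^k+\mathbf D^k)$.

**(S.2)** Let $\bar\alpha_i^k$ be the first $\beta\in\{\alpha_i^{k-1},\eta\alpha_i^{k-1},\dots\}$ whose trial point $t=z_i^k-\beta d_i^k$ satisfies

$$B_i(t,x_i^k)\le\frac{\delta}{2\beta}|t-x_i^k|^2.\tag{1}$$

**(S.3)** Set $\alpha_i^k=\min_{j\in\mathcal N_i}\bar\alpha_j^k$ and $\Lambda^k=\operatorname{diag}(\alpha_i^k)$.

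**(S.4)** With $\mathbf A^{k+1}=\mathbf z^k-\Lambda^k\mathbf d^k$ and the prox taken row by row, update

$$\begin{aligned}
\mathbf X^{k+1}&=\operatorname{prox}_{\Lambda^k r}(\mathbf A^{k+1}+\Lambda^k\mathbf S^k),\\
\mathbf S^{k+1}&=\mathbf S^k+(\Lambda^k)^{-1}(\mathbf A^{k+1}-\mathbf X^{k+1}),\\
\mathbf D^{k+1}&=W\mathbf D^k+K\big((\Lambda^k)^{-1}\mathbf X^k-\nabla F(\mathbf X^k)-\mathbf S^k\big).
\end{aligned}$$

For $\eta=1/2$ this is Algorithm 3 of [1]. The $\mathbf S$-update printed there omits a factor $\Lambda^k$, which we restore in agreement with its derivation. If $r=0$ and $\mathbf S^0=0$, then $\mathbf S^k=0$ and $\mathbf X^{k+1}=\mathbf A^{k+1}$ for all $k$.

Write $\mathbf D^k=K^{1/2}\mathbf Y^k$, where $\mathbf Y^0=0$ and

$$\mathbf Y^{k+1}=\mathbf Y^k+K^{1/2}\big((\Lambda^k)^{-1}\mathbf X^k-\nabla F(\mathbf X^k)-\mathbf S^k-\mathbf D^k\big).$$

Let $a_k=\min_i\bar\alpha_i^k$, with $a_k=\alpha_{\rm in}$ for $k<0$. Stepsizes never increase, and each execution of (S.3) spreads the minimum by one hop. Hence

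$$a_k\le\alpha_i^k\le a_{k-\Delta+1}=\rho_ka_k,\qquad \rho_k:=a_{k-\Delta+1}/a_k.\tag{2}$$

### B. Convergence guarantees

A *KKT triple* $(\mathbf X^*,\mathbf S^*,\mathbf Y^*)$ has all rows of $\mathbf X^*$ equal to some $x^*$, with $s_i^*\in\partial r(x^*)$ and $\nabla F(\mathbf X^*)+\mathbf S^*+K^{1/2}\mathbf Y^*=0$. Such triples exist by Assumptions 1–3, and $x^*$ then solves (P). Fix one and define

$$P_k^2=\|\mathbf X^k-\mathbf X^*\|^2+\|\Lambda^{k-1}(\mathbf S^k-\mathbf S^*)\|^2,\qquad Q_k=a_{k-1}\|\mathbf Y^k-\mathbf Y^*\|_W,$$

$$N_k=(P_k^2+Q_k^2)^{1/2},\qquad E_k=N_k+\|\mathbf X^*\|.$$

Finally, set

$$\varepsilon=\frac{2.5\sqrt\mu+8\mu}{1-\mu},\qquad\theta=(1+\varepsilon)(\eta+\varepsilon),\qquad q=(\Delta-1)\Big(1+\frac{\max\{0,\log\theta\}}{\log(1/\eta)}\Big).$$

**Theorem 1.** *Let Assumptions 1–3 hold.*

**(a)** *Suppose that the losses have growth order $p$, where either $p<1/q$, or $\theta<1$ and $p=1/(\Delta-1)$. Then the stepsizes change finitely often, and $(\mathbf X^k,\mathbf S^k,\mathbf Y^k)$ converges to a KKT triple. Moreover,*

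$$\sum_k\Big(\|\mathbf X^k\|_K^2+\|\nabla F(\mathbf X^k)+\mathbf S^k+\mathbf D^k\|^2\Big)<\infty .$$

**(b)** *If the losses are globally $L$-smooth, then $\sup_kE_k\le\max\{1,\alpha_{\rm in}L/(\eta\delta)\}^q\,E_0$.*

Part (a) supplies the boundedness required in [1, Thm. 2]. It also gives an $O(1/k)$ rate for the best squared KKT residual. The proof does not require the adopted stepsize $\alpha_i^k$ to pass agent $i$'s test, which was checked only at $\bar\alpha_i^k$.

### C. Proof of Theorem 1

Fix $k$ and drop it from $a,\rho,\Lambda,P,Q,N,\mathbf d$. Let $\mathbf x,\mathbf s,\mathbf y,\mathbf g$ be the deviations of $\mathbf X^k,\mathbf S^k,\mathbf Y^k,\nabla F(\mathbf X^k)$ from their KKT values. Put

$$\mathbf h=\mathbf g+\mathbf s+K^{1/2}\mathbf y,\qquad\mathbf u=-K\mathbf x,\qquad\mathbf e=WK^{1/2}\mathbf y-K(\mathbf g+\mathbf s).$$

Then $\mathbf d=W\mathbf h=\mathbf g+\mathbf s+\mathbf e$. Since $s_i^{k+1}\in\partial r(x_i^{k+1})$, monotonicity of $\partial r$ gives

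$$P_{k+1}\le\|W\mathbf x-\Lambda\mathbf d+\Lambda\mathbf s\|=\|\mathbf x-\Lambda\mathbf g+\mathbf u-\Lambda\mathbf e\|.\tag{3}$$

*Step 1: What the test implies for smaller stepsizes.* Write $\bar\alpha=\bar\alpha_i^k$, and let $x^*+t$ be agent $i$'s accepted trial point. The three-point identity gives

$$B_i(x^*+t,x_i^k)=B_i(x^*+t,x^*)+B_i(x^*,x_i^k)-\langle g_i,t\rangle\ge-\langle g_i,t\rangle .$$

Thus (1) implies

$$-2\bar\alpha\langle g_i,t\rangle\le\delta|t-x_i|^2.\tag{4}$$

Let $v=\bar\alpha(s_i+e_i)-u_i$, so that $x_i-t=\bar\alpha g_i+v$. Expanding $|t+(x_i-t)|^2$ and using (4),

$$|x_i|^2\ge|t|^2+2\langle t,v\rangle=|x_i-\bar\alpha g_i|^2-|v|^2.$$

Equivalently, $|g_i|^2-2\langle g_i,x_i\rangle/\bar\alpha\le|v|^2/\bar\alpha^2$. Since $\langle g_i,x_i\rangle\ge0$, we may replace $\bar\alpha$ on the left by any $\beta\in(0,\bar\alpha]$. This gives

$$|x_i-\beta g_i|^2\le|x_i|^2+(\beta|s_i|+\beta|e_i|+|u_i|)^2.\tag{5}$$

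*Step 2: A bound for every iteration.* Let $H=a\|\mathbf e\|+\|\mathbf u\|$. Summing (5), first with $\beta=a$ and then with $\beta=\alpha_i^k$, yields

$$\|\mathbf x-a\mathbf g\|\le P+H,\qquad\|\mathbf x-\Lambda\mathbf g\|\le P+\rho H.$$

In particular,

$$a\|\mathbf g+\mathbf s\|\le\|\mathbf x-a\mathbf g\|+\|\mathbf x\|+a\|\mathbf s\|\le2.5P+H.\tag{6}$$

The definitions of $\mathbf e$ and $\mathbf u$ now give $H\le\sqrt\mu\,Q+\mu(2.5P+H)+\mu P$, that is,

$$(1-\mu)H\le\sqrt\mu\,Q+3.5\mu P.\tag{7}$$

By (3), $P_{k+1}\le P+2\rho H$. For the dual variable,

$$a(\mathbf Y^{k+1}-\mathbf Y^*)=aW\mathbf y+K^{1/2}\big[(\mathbf x-a\mathbf g)-(I-a\Lambda^{-1})\mathbf x-a\mathbf s+a\Lambda^{-1}\mathbf X^*\big],$$

so $Q_{k+1}\le Q+\sqrt\mu(2.5P+H)+\sqrt\mu\|\mathbf X^*\|$.

By (7), the vector $(2H,\sqrt\mu(2.5P+H))$ is bounded entrywise by

$$\frac{\sqrt\mu\,(2Q,\,2.5P)+\mu\,(7P,\,P+Q)}{1-\mu},$$

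whose Euclidean norm is at most $\varepsilon N$. Therefore

$$E_{k+1}\le(1+\varepsilon\rho_k)E_k.\tag{8}$$

*Step 3: Quiet iterations.* Call iteration $k$ *quiet* if $\bar\alpha_i^k=a$ for all $i$. In that case let $\mathbf v=\mathbf x-a\mathbf h$. The accepted trial points are the rows of $\mathbf X^*+W\mathbf v$, and $a(\mathbf Y^{k+1}-\mathbf Y^*)=a\mathbf y+K^{1/2}\mathbf v$. Using (3) and $W^2+WK=W$,

$$\begin{aligned}
N_{k+1}^2&\le a^2\|\mathbf s\|^2+a^2\|\mathbf y\|_W^2+\|\mathbf v\|_W^2+2a\langle W\mathbf v,\mathbf h-\mathbf g\rangle\\
&\le N^2-\|\mathbf x\|_K^2-a^2\|\mathbf h\|_W^2-2a\langle W\mathbf v,\mathbf g\rangle .
\end{aligned}$$

By (4), the last term is at most $\delta\|K\mathbf x+aW\mathbf h\|^2$. Convexity of the square, in an eigenbasis of $W$, bounds this by $\delta(\|\mathbf x\|_K^2+a^2\|\mathbf h\|_W^2)$. Hence

$$N_{k+1}^2\le N_k^2-(1-\delta)\big(\|\mathbf x\|_K^2+a^2\|\mathbf h\|_W^2\big).\tag{9}$$

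*Step 4: Counting.* If $\rho_{l-1}=\rho_l=1$, then $a_{l-\Delta}=a_l$, because $\Delta\ge2$. By (2), iteration $l$ is then quiet. So a non-quiet iteration with $\rho_l=1$ has $\rho_{l-1}>1$, and we charge its factor $1+\varepsilon$ in (8) to iteration $l-1$.

An iteration with $\rho_l>1$ has $\rho_l\ge1/\eta$, so its total charge is at most $(1+\varepsilon)(1+\varepsilon\rho_l)\le\theta\rho_l$. By telescoping, $\prod_{l<k}\rho_l\le(\alpha_{\rm in}/a_k)^{\Delta-1}$. With $n_k=\#\{l<k:\rho_l>1\}$, we obtain

$$E_k\le\theta^{n_k}(\alpha_{\rm in}/a_k)^{\Delta-1}E_0,\qquad E_k\le(\alpha_{\rm in}/a_k)^qE_0.\tag{10}$$

The second bound uses $\theta\rho_l\le\rho_l^{q/(\Delta-1)}$ for $\rho_l\ge1/\eta$.

Suppose that $a_k<a_{k-1}$. Then some agent rejected the stepsize $a_k/\eta$. By (6) and (7), its iterate and that trial point lie in the ball of radius $CE_k$, with $C=C(\mu,\eta)$. The descent lemma gives

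$$\eta\delta/a_k<L(CE_k).\tag{11}$$

*Proof of statement (a).* Suppose that there are infinitely many reductions. Then $a_k\to0$ and $n_k\to\infty$. Along the reductions, (10) and (11) give $1/a_k\le C'(1+a_k^{-pq})$ in the first case, and $1/a_k\le C'(1+\theta^{pn_k}/a_k)$ in the second. Both are impossible for large $k$.

Thus all late iterations are quiet, with one fixed stepsize. By (9), the iterates are bounded and the residuals are summable. Since the graph of $\partial r$ is closed, every cluster point is a KKT triple. Applying (9) to that triple proves convergence.

*Proof of statement (b).* By (11), $a_k\ge\min\{\alpha_{\rm in},\eta\delta/L\}$. Substitute this in (10). $\square$

## III. From Delay to Divergence

A stepsize reduction by a factor $\rho$ can leave some agents with the old stepsize for $\Delta-1$ iterations. We now show that each of these iterations can multiply the error by a fixed fraction of $\rho$.

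**Theorem 2.** *Fix any graph and $W$ satisfying Assumptions 2–3, any $\delta,\eta\in(0,1)$ and $\alpha_{\rm in}>0$, and any $p>1/(\Delta-1)$. Let $d=10$, $r=0$ and $\mathbf S^0=0$. There are $\mathbf X^0$ and $c_1>0$ with the following properties.*

**(a)** *For some $C^\infty$ strongly convex losses of growth order $p$, all minimized at $0$, $\|\mathbf X^k\|$ tends to infinity geometrically.*

**(b)** *For every sufficiently large $L$, there are $L$-smooth strongly convex losses, all minimized at $0$, for which $\sup_k\|\mathbf X^k\|\ge c_1L^{1/p}$.*

For a given network and tuning, let $p^\star$ be the supremum of the growth orders for which the method converges on every instance from every starting point. Theorems 1 and 2 give

$$\frac1q\le p^\star\le\frac1{\Delta-1}.$$

- If $\theta<1$, **convergence on all instances of growth order $p$ holds if and only if $p\le1/(\Delta-1)$**. For the halving rule of [1], $\theta<1$ whenever $c\le1/300$.
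- For the tuning $c=1/3$, $\eta=1/2$ used in the experiments of [1], $q\le11(\Delta-1)$.
- For every $c$, $p^\star\to1/(\Delta-1)$ as $\eta\to0$.

Likewise, parts (b) place the exponent of $L$ in the worst-case overshoot between $\Delta-1$ and $q$. We do not determine the exact constants when $\theta\ge1$.

### A. Construction

We first prescribe the stepsizes and build losses around the resulting trajectory. Section III-B verifies that the algorithm selects these stepsizes.

*1. The schedule.* Among all shortest paths of length $\Delta$, fix one that maximizes the product of its edge weights. Call its vertices *path agents*.

For $k\in\mathbb Z$, write $k=n(\Delta-1)+j$ with $0\le j\le\Delta-2$. The *source* at time $k$ is one end of the path for even $n$, and the other end for odd $n$. An agent's *level* is its distance from the source.

Let $T_k,M_k,J_k,U_k$ be the path agents at levels $j$, $j+1$, $j+2$ and $\min\{j+3,\Delta\}$. Let $\mathcal A_k$ be the set of all agents of level at least $j+2$, and $\Pi_k$ the diagonal projector onto it. For a large integer power $\rho$ of $1/\eta$, we prescribe for $k\ge0$

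$$a_k=\alpha_{\rm in}\rho^{-n-1},\qquad\alpha_i^k=\begin{cases}\rho a_k,&i\in\mathcal A_k,\\ a_k,&i\notin\mathcal A_k.\end{cases}\tag{12}$$

The algorithm follows (12) provided that, at every iteration,

$$T_k\text{ returns }a_k,\text{ and every other agent accepts its first trial.}\tag{13}$$

For $j\ge1$ and for $k=0$, this is immediate from (S.3). For $j=0<k$, the agents at distance $\Delta$ from the previous source start from $\rho^2a_k$. Each has a neighbor holding $\rho a_k$, so (S.3) again gives (12).

Under (13), every path agent other than $M_k$ moves to its accepted trial point. Agent $M_k$ accepts $t^k:=z^k_{M_k}-\rho a_kd^k_{M_k}$, but moves with stepsize $a_k$.

*2. The directions.* Let $w$ be the smallest positive entry of $W$, and set

$$\gamma=\delta w/100,\qquad\kappa=\gamma^3w(1-2c)/4.$$

Let $e_k,e'_k$ be $5$-periodic sequences whose ten values form an orthonormal basis of $\mathbb R^{10}$. Put $V_k=\operatorname{span}\{e_l,e_l':k-2\le l\le k\}$. For a path agent $i$, define

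$$\nu_i^k=\begin{cases}e_k+\kappa(e_{k-1}+e_{k-2})-e'_{k-2},&i=M_{k-1},\\ e_k-\tfrac12e_{k-1}+\mathbf 1_{\{i=U_k\}}e'_k,&\text{otherwise.}\end{cases}$$

Note that $U_k\ne M_{k-1}$, $\nu_i^k\in V_k$ and $1\le|\nu_i^k|\le2$. Set $\nu_i^k=0$ off the path.

Let $\boldsymbol\Omega^k$ have rows $\gamma^{\operatorname{dist}(i,T_k)}\nu_i^k$ for $i\ne T_k$, and row zero at $T_k$. Define

$$\boldsymbol\xi^{k+1}=-\Pi_kW\boldsymbol\Omega^k,\qquad v_k=(W\boldsymbol\xi^k-\boldsymbol\xi^k)_{T_k}.$$

The rows of $\boldsymbol\xi^k$ lie in $V_{k-1}$ and have norm at most $2\gamma$.

We claim that $v_k\ne0$. Put $b_l=-\langle e_{k-1},\xi_l^k\rangle\in[0,1]$, $T=T_k$ and $M=M_{k-1}$.

- If $j\ge1$, then $b_T=0$, while $b$ is positive at the neighbor $J_{k-1}$. Hence $(Wb)_T>b_T$.
- If $j=0$, then $b_l=\gamma w_{lM}+\gamma^2w_{lT}$ on $\mathcal A_{k-1}$, and $b_l=0$ elsewhere. By the choice of the path and $w_{TT}>1/2$, $b$ is maximal at $T$. Since $b_M=0<b_T$, we get $(Wb)_T<b_T$.

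*3. The magnitudes.* With $\nu=\nu_T^k$, consider the quadratic

$$\begin{aligned}
\varphi_k(s)&=\delta|v_k-sw_{TT}\nu|^2-2s\langle\nu,sw_{TT}\nu-v_k\rangle\\
&\le|v_k|^2+2s|\nu||v_k|-\tfrac12s^2|\nu|^2\qquad(s\ge0).
\end{aligned}$$

It is strictly concave and positive at $0$. It therefore has a unique positive root $s_k$, and $s_k\le5|v_k|\le1$. Put $\tau_k=\sqrt\eta\,s_k$. The quantities $\nu_i^k,\boldsymbol\xi^k,\varphi_k,\tau_k$ are periodic in $k$ and independent of $\rho$.

Choose $0<\lambda\le\kappa w\min_k\tau_k$, small enough for Step 3 below. Define

$$\sigma_i^k=\begin{cases}\tau_k,&i=T_k,\\ \lambda\gamma^{\operatorname{dist}(i,T_k)},&i\text{ any other path agent},\\ 0,&i\text{ off the path.}\end{cases}$$

Let $\boldsymbol\Gamma^k$ have rows $\sigma_i^k\nu_i^k$. Since $\mathcal A_k\cap\mathcal N_{T_k}=\emptyset$, we have $\Pi_kW\boldsymbol\Gamma^k=-\lambda\boldsymbol\xi^{k+1}$. Set

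$$R_k=(\lambda\rho)^k,\qquad G_k=R_k/a_k,\qquad\ell_k=\rho^{-4}R_k.$$

Then $\lambda\rho\le G_{k+1}/G_k\le\lambda\rho^2$. We choose $\rho$ last. The constants in $O(\cdot)$, and the positive constants $c_0$, may depend on $\lambda$ but not on $k$ or $\rho$.

*4. The losses.* Fix a convex $C^\infty$ function $\psi$ with $\psi=0$ on $(-\infty,-1]$ and $\psi'=1$ on $[0,\infty)$. Then $s_+\le\psi(s)\le s_++1$.

Start from $x_i^0=\xi_i^0+\nu_i^0/\rho$. Given $\mathbf X^k$, define the $k$-th *ridge* and the truncated loss by

$$\phi_i^k(x)=\sigma_i^kG_k\ell_k\,\psi\Big(\frac{\langle\nu_i^k,x-x_i^k\rangle}{\ell_k}\Big),\qquad f_i^k(x)=\frac{\delta|x|^2}{8\alpha_{\rm in}}+\sum_{l=0}^k\phi_i^l(x).$$

Generate $\mathbf X^{k+1}$ and $\mathbf D^{k+1}$ by (S.1) and (S.4), using the losses $f_i^k$ and the stepsizes (12). The final losses are $f_i=\lim_kf_i^k$.

### B. Proof of Theorem 2

*Step 1: The trajectory.* We claim that

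$$\mathbf X^k=R_k\big(\boldsymbol\xi^k+O(1/\rho)\big),\qquad\mathbf d^k=G_k\big(W\boldsymbol\Gamma^k+O(1/\rho)\big).\tag{14}$$

Assume inductively that $|x_i^l|\le R_l$ for all $i$ and $l\le k$. The $k$-th ridges have gradient $G_k\boldsymbol\Gamma^k$ at $\mathbf X^k$. The older ridges contribute $O(G_k/\rho)$, and so does the quadratic term, because $a_k\le\alpha_{\rm in}/\rho$. Also $\|\mathbf D^{l+1}\|\le\|\mathbf D^l\|+O(G_l)$, so $\mathbf D^k=O(G_k/\rho)$.

This proves the second relation. It follows that

$$\mathbf X^{k+1}=-\rho R_k\Pi_kW\boldsymbol\Gamma^k+O(R_k)=R_{k+1}\big(\boldsymbol\xi^{k+1}+O(1/\rho)\big).$$

For large $\rho$, the rows have norm at most $R_{k+1}$, which closes the induction.

*Step 2: New ridges vanish at old points.* For each path agent $i$, we claim that

$$\langle\nu_i^{k+1},x_i^{k+1}-\pi\rangle\ge c_0R_k\tag{15}$$

for every $\pi\in\{0\}\cup\{x_i^l:0\le l\le k\}\cup\{t^l:0\le l\le k,\ M_l=i\}$.

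For $k=-1$, this follows from $\langle\nu_i^0,\xi_i^0\rangle\ge0$ and the choice of $\mathbf X^0$. Let $k\ge0$ and $\nu=\nu_i^{k+1}$. The points $x_i^l$ with $l<k$, and $t^l$ with $l<k-1$, are $O(R_k/\rho)$. It therefore suffices to treat $0$, $x_i^k$, $t^{k-1}$ and $t^k$. By (14),

$$t^{k-1}=-\lambda^{-1}R_k\big((W\boldsymbol\Gamma^{k-1})_{M_{k-1}}+O(1/\rho)\big).\tag{16}$$

*Case $i\ne M_k$.* Here $\nu\perp V_{k-1}$, so its inner products with $x_i^k$, $z_i^k$ and $t^{k-1}$ are $O(R_k/\rho)$. Moreover, $\langle\nu,\Gamma_l^k\rangle=-\sigma_l^k/2$ for all $l$. Thus $\langle\nu,x_i^{k+1}\rangle\ge R_k(\sigma_i^k/4-O(1/\rho))$, which gives (15).

*Case $i=M_k$.* For every path agent $l$, $\langle\nu,\nu_l^k\rangle\in\{\kappa/2,\kappa+\kappa^2\}$. Hence

$$\kappa\sigma_i^k/4\le\langle\nu,(W\boldsymbol\Gamma^k)_i\rangle\le2\kappa.$$

The lower bound settles $\pi=t^k$, since $x_i^{k+1}-t^k=(\rho-1)a_kd_i^k$.

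For the other points, put $U=U_{k-1}$ and

$$b'_l=-\langle e'_{k-1},\xi_l^k\rangle=\gamma'w_{lU}\mathbf 1_{\{l\in\mathcal A_{k-1}\}},\qquad\gamma'\in\{\gamma^2,\gamma^3\}.$$

Then $\langle\nu,\xi_l^k\rangle=b_l'-\kappa b_l$, so

$$\langle\nu,x_i^{k+1}\rangle\ge R_k\big((Wb')_i-3\kappa-O(1/\rho)\big).$$

On the other hand, $\langle\nu,\pi\rangle\le R_k(b_i'+O(1/\rho))$ for $\pi\in\{0,x_i^k\}$. If $M_{k-1}=i$, the same bound holds for $\pi=t^{k-1}$, by (16) and

$$\langle\nu,(W\boldsymbol\Gamma^{k-1})_i\rangle\ge\kappa w\tau_{k-1}-\lambda\ge0.$$

It remains to check that $(Wb')_i-b'_i\ge4\kappa$. The agents $i$ and $U$ are adjacent, and $U\in\mathcal A_{k-1}$.

- If $j\ge1$, then $i\in\mathcal A_{k-1}$, and the difference is at least $\gamma'w_{iU}(w_{ii}+w_{UU}-1)$.
- If $j=0$, then $b_i'=0$, and the difference is at least $\gamma'w_{iU}w_{UU}$.

Both are at least $\gamma^3w(1-2c)=4\kappa$. This proves (15).

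Since $\ell_{k+1}=\lambda\rho^{-3}R_k$, for large $\rho$ the ridge $\phi_i^{k+1}$ vanishes on the ball of radius $c_0R_k/4$ around each such $\pi$. This has three consequences.

1. The sum defining $f_i$ is locally finite. So $f_i$ is $C^\infty$, strongly convex and minimized at $0$.
2. The functions $f_i$ and $f_i^k$ agree near $x_i^k$.
3. At the trial point that path agent $i$ is scheduled to accept in iteration $k$, we have $0\le f_i-f_i^k\le G_kR_k/\rho$. Indeed, the only later ridge that can be nonzero there is $\phi_i^{k+1}$, evaluated at its center, where it is at most $G_{k+1}\ell_{k+1}$.

*Step 3: The line-searches satisfy (13).* Let $\zeta=z_i^k-\beta d_i^k-x_i^k$ be the trial displacement. The quadratic term contributes at most $\delta|\zeta|^2/(8\beta)$ to the left side of (1). In particular, agents off the path always accept.

Let $i\ne T_k$ be a path agent, with first trial $\beta\ge a_k$, and write $\sigma=\sigma_i^k$. Its path neighbor $l$ in the direction of $T_k$ has $\sigma_l^k\ge\sigma/\gamma$. Taking the $e_k$-component in (14) gives, for large $\rho$,

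$$|\zeta|\ge\beta G_kw\sigma/(2\gamma).$$

The sum of agent $i$'s ridges up to index $k$ is $3\sigma G_k$-Lipschitz. Its Bregman divergence is therefore at most

$$6\sigma G_k|\zeta|\le\frac{12\gamma}{w\beta}|\zeta|^2\le\frac{\delta}{8\beta}|\zeta|^2.$$

Since $|\zeta|^2/\beta\ge c_0G_kR_k$, the later ridges also contribute at most $\delta|\zeta|^2/(8\beta)$ for large $\rho$. Thus (1) holds.

Now let $i=T_k$ and $\nu=\nu_i^k$. For $\beta\ge a_k$, put $s=\tau_k\beta/a_k$. By (14),

$$\big|\zeta/R_k-(v_k-sw_{ii}\nu)\big|\le s\big(2\lambda/\tau_k+O(1/\rho)\big).$$

The Bregman divergence of $\phi_i^k$ is $\tau_kG_k\big([-\langle\nu,\zeta\rangle]_++O(\ell_k)\big)$. Consider test (1) with this ridge alone on the left. After multiplication by $2\beta/R_k^2$, the right side minus the left side equals

$$\min\{\varphi_k(s),\ \delta|v_k-sw_{ii}\nu|^2\},\tag{17}$$

up to an error of at most $s^2(C\lambda+O(1/\rho))$, where $C$ is independent of $\lambda$, $\rho$ and $k$.

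On $s\ge\tau_k/\eta>s_k$, the ratio $\varphi_k(s)/s^2$ is bounded above by a negative constant. So for small $\lambda$ and large $\rho$, every $\beta\ge a_k/\eta$ is rejected. The other terms of $f_i$ are convex and can only increase the left side of (1).

At $s=\tau_k$, (17) is positive: we have $\varphi_k(\tau_k)>0$, and this also forces $v_k\ne\tau_kw_{ii}\nu$. At $\beta=a_k$, the quadratic term, the older ridges and the later ridges each contribute $O(1/\rho)$ after scaling. Hence $a_k$ is accepted.

By periodicity, one choice of $\lambda$ and all sufficiently large $\rho$ work for every $k$. This proves (13), so the algorithm run on the losses $f_i$ generates the constructed trajectory.

*Proof of statement (a).* Since $p>1/(\Delta-1)$, we may fix $\rho$ so large that also $\rho^{1/(\Delta-1)}\le(\lambda\rho)^p$. Then

$$\sup_x\|\nabla^2\phi_i^k(x)\|=O(G_k/\ell_k)=O(\rho^4/a_k)\le C_\rho R_k^p.$$

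The ridge $\phi_i^k$ vanishes on the ball of radius $c_0R_{k-1}/4$ around $0$. Summing a geometric series gives $L(R)\le C'_\rho(1+R)^p$. Finally, $\boldsymbol\xi^k$ is periodic and nonzero, so (14) gives $\|\mathbf X^k\|\ge c_0(\lambda\rho)^k$.

*Proof of statement (b).* The truncated losses $f_i^k$ are globally $C''_\rho R_k^p$-smooth. They generate the same $\mathbf X^0,\dots,\mathbf X^k$, because deleting later ridges preserves Step 3. Take the largest $k$ with $C_\rho''R_k^p\le L$. Then $\|\mathbf X^k\|\ge c_0R_k\ge c_1L^{1/p}$. $\square$

The dual update entered this proof only through $\|\mathbf D^{k+1}\|\le\|\mathbf D^k\|+O(G_k)$. Theorem 2 therefore remains true if $K(\Lambda^k)^{-1}\mathbf X^k$ is replaced by $(\Lambda^k)^{-1}K\mathbf X^k$, or by the edgewise expression $\sum_jw_{ij}(x_i^k-x_j^k)/\max\{\alpha_i^k,\alpha_j^k\}$.

## IV. A Scalar Example

The losses of Sec. III are designed to reach the threshold. Divergence also occurs for a standard loss and a consensual starting point.

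**Proposition 3.** *On the path $1$–$2$–$3$–$4$, let $d=1$, $f_1(x)=x^4/4$, $f_2=f_3=f_4=r=0$ and $\mathbf S^0=0$. For any admissible $W,\delta,\eta,\alpha_{\rm in}$, the iterates are unbounded if all agents start from the same sufficiently large point.*

*Proof.* Only agent 1 backtracks, so $\Lambda^k=\operatorname{diag}(a_k,a_k,a_{k-1},a_{k-2})$. For $t\ne x$, its test reads

$$\beta(t^2+2tx+3x^2)\le2\delta.\tag{18}$$

Call $k$ a *launch*, with amplitude $R=|x_2^k|$ and ratio $\rho=a_{k-1}R^2$, if

$$\|\mathbf X^k\|+a_{k-2}\|\mathbf D^k\|\le C_0R,\qquad 1/C_0\le a_kR^2\le C_0.$$

Here $C_0$ depends only on $W,\delta,\eta$ and is fixed below. If $\mathbf X^0=R\mathbf 1$ with $R$ large, (18) gives $\eta\delta/3\le a_0R^2\le\delta$. So $0$ is a launch for any $C_0\ge3/(\eta\delta)$, and its ratio $\alpha_{\rm in}R^2$ is as large as we wish.

Let $k$ be a launch with $\rho$ large. Implicit constants may depend on $C_0$. At any later iteration where $x_1,x_2=O(R)$ and $D_1,D_2=O(R^3)$, agent 1's trial points are $O(R)$. By (18), its stepsize then stays of order $R^{-2}$. The formulas below show successively that this applies at iterations $k+1$, $k+2$ and $k+3$.

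Iteration $k$ gives $\mathbf X^{k+1}=O(R)$, $\mathbf D^{k+1}=O(R^3)$, and

$$D_3^{k+1}=-w_{23}x_2^k/a_k+O(R^3/\rho),\qquad D_4^{k+1}=O(R^3/\rho).$$

In iteration $k+1$, agent 4 still uses $a_{k-1}=\rho/R^2$. Hence $\chi:=x_4^{k+2}$ satisfies $|\chi|\asymp\rho R$. The other entries of $\mathbf X^{k+2}$ are $O(R)$, and $\mathbf D^{k+2}=O(R^3)$.

Let $\iota=(0,0,0,1)^\top$ and $\Lambda=\Lambda^{k+3}$. Two more iterations give

$$\begin{aligned}
\mathbf X^{k+3}&=\chi W\iota+O(R),&\mathbf D^{k+3}&=\chi K\iota/a_k+O(R^3),\\
\mathbf X^{k+4}&=\chi(W^2-\Lambda WK/a_k)\iota+O(R),&\mathbf D^{k+4}&=\chi(WK/a_k+K\Lambda^{-1}W)\iota+O(R^3).
\end{aligned}$$

The first entries of all the leading terms vanish. For large $\rho$, we have $\|\mathbf X^{k+4}\|+a_{k+2}\|\mathbf D^{k+4}\|\le5|\chi|$ and

$$x_2^{k+4}=\chi\,w_{23}w_{34}(1+a_{k+3}/a_k)+O(R).$$

At iteration $k+4$, agent 1's trial point for $\beta\le a_{k+3}$ is

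$$\chi\,w_{12}w_{23}w_{34}\Big(1+\frac{a_{k+3}}{a_k}+\frac\beta{a_k}+\frac\beta{a_{k+2}}\Big)+O(R).$$

The bracket lies in $[1,4]$, and $x_1^{k+4}=O(R)$. The first trial is rejected, since $a_{k+3}\chi^2\asymp\rho^2$. By (18), $a_{k+4}\chi^2$ then lies between positive constants that depend only on $W,\delta,\eta$.

For large $\rho$, these bounds at time $k+4$ do not involve $C_0$. We may therefore fix $C_0$ so that $k+4$ is a launch whenever $\rho$ is large enough. Its amplitude is $\asymp\rho R$ and its ratio is $\asymp\rho^2$. By induction, $|x_2^{4n}|$ grows doubly exponentially in $n$. $\square$
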